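\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{graybox}
 {\begin{tcolorbox}[colback=gray!10,colframe=white,boxrule=0pt,sharp corners]}
 {\end{tcolorbox}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Do Cartesian Powers Determine an Automorphism?\\ A Negative Answer to Thouvenot's Question}
\author{Claude}
\date{Autonomous unpublished manuscript}

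\begin{document}
\maketitle

\begin{abstract}
Thouvenot asked whether two measure-preserving automorphisms with isomorphic Cartesian squares must be isomorphic. We show that they need not be. We construct automorphisms $S$ and $T$, mixing of all orders and of zero entropy, whose $n$-th Cartesian powers are isomorphic for \emph{every} $n\ge2$, although $S$ and $T$ are not spectrally isomorphic and neither is a factor of the other. We also prove that \emph{every countable commutative semigroup} embeds in the semigroup of isomorphism classes of mixing zero-entropy automorphisms under Cartesian product. In particular, some mixing $T$ is isomorphic to $T\times T\times T$ but not to $T\times T$. Both results hold for flows as well. Like diffusion-based disentanglement, the proof identifies latent structure through Gaussian noising. We attach an automorphism to each countable subgroup of a Hilbert space, in such a way that the generator of a diffusion on the dual group is a fixed Borel function of the Koopman operator. This diffusion determines the subgroup up to isometry.
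\end{abstract}

\section{Introduction}

When an object splits into independent parts, one would like to know whether the whole determines the parts. In independent component analysis this is the problem of identifiability~\cite{comon}. Its simplest form concerns two identical parts, and Ulam posed it in that form for topological spaces, metric spaces and groups~\cite[Problem 77]{scottish}. The version for automorphisms of a probability space is due to Thouvenot (see~\cite{rt,kulaga,ryzhikov}):
\begin{center}
\emph{If $S\times S$ is isomorphic to $T\times T$, is $S$ isomorphic to $T$?}
\end{center}

The known results are positive. The answer is yes when the iterates of one of the automorphisms have a weak limit of a special form, a condition that the generic automorphism satisfies~\cite{rt}. There are similar theorems for flows~\cite{kulaga,ryzhikov}. Ryzhikov~\cite{ryzhikov} records the general case as open, and we know of no later solution.

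Our approach has a parallel in the work of Wang et al.~\cite{wang} on disentanglement with diffusion models. They show by example that independent encodings which together retain all the information can still differ from the true latent factors. They also show how to recover the true factors in an \emph{independent subspace model}. There the factors occupy orthogonal subspaces, Gaussian noising acts on each subspace separately, and the subspaces can be read off from the diffusion. We build dynamical systems that carry both a latent Euclidean geometry and a diffusion that reveals it.

There are two obstacles. First, an isomorphism of dynamical systems is only a measurable map, with no evident reason to respect a diffusion. Second, the latent geometry must allow a square to be split in a new way while keeping the individual factors distinguishable. We deal with these by (i) designing a Gaussian noise for which the diffusion is a function of the dynamics, and (ii) replacing latent subspaces by countable subgroups, which need not be closed. Our contributions are as follows.
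\begin{enumerate}
\item We attach to every nonzero countable subgroup $\Lambda$ of a real Hilbert space an automorphism $T_\Lambda$ that is mixing of all orders and has zero entropy. Orthogonal sums become Cartesian products, and $T_\Lambda$ determines $\Lambda$ up to isometry (Theorems~\ref{thm:diffusion} and~\ref{thm:identify}).
\item We answer Thouvenot's question negatively. Even if all Cartesian powers from the second on are isomorphic, the automorphisms need not be spectrally isomorphic (Theorem~\ref{thm:roots}).
\item We show that Cartesian products of mixing automorphisms realize every countable commutative semigroup (Theorem~\ref{thm:universal}).
\end{enumerate}
Section~\ref{sec:background} fixes terminology, Section~\ref{sec:model} defines the systems $T_\Lambda$, and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} what remains open. Complete proofs are in the appendices.

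\section{Background: automorphisms and Gaussian noise}\label{sec:background}

An \emph{automorphism} is an invertible measure-preserving map $T$ of a standard probability space, and maps that agree almost everywhere are identified. We write $T^{\times n}$ for the Cartesian product of $n$ copies of $T$. We say that $S$ is a \emph{factor} of $T$ if $\pi\circ T=S\circ\pi$ for a measure-preserving map $\pi$. If $\pi$ can be taken invertible, then $S$ and $T$ are \emph{isomorphic}, written $S\cong T$. See~\cite{cfs} for the standard facts below.

Put $\TT=\R/\Z$ and $\e(x)=e^{2\pi ix}$. The \emph{Koopman operator} of $T$ is $Uf=f\circ T$ on complex $L^2$. Two automorphisms are \emph{spectrally isomorphic} if their Koopman operators are unitarily equivalent. The \emph{spectral measure} $\sigma_f$ of $f\in L^2$ is defined by
\[
\int_\TT\e(nx)\dd\sigma_f(x)=\ip{U^nf}{f},\qquad n\in\Z .
\]
For a Borel set $B\subset\TT$, the functions whose spectral measure is concentrated on $B$ form a closed subspace, the \emph{spectral subspace} of $B$. Disjoint sets have orthogonal spectral subspaces. If every $\sigma_f$ is singular with respect to Lebesgue measure, then $T$ has \emph{singular spectrum}. This forces zero entropy, because an automorphism of positive entropy has a Lebesgue component in its spectrum.

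A \emph{flow} is a one-parameter group $(T^t)_{t\in\R}$ of automorphisms whose Koopman operators are strongly continuous in $t$. It is \emph{mixing of all orders} if, for all $m$ and all bounded $f_1,\dots,f_m$,
\begin{equation}\label{eq:mixing}
\int\prod_{j=1}^m f_j\circ T^{t_j}\longrightarrow\prod_{j=1}^m\int f_j
\qquad\text{as }\min_{j\ne l}|t_j-t_l|\to\infty .
\end{equation}
For an automorphism the definition is the same, with integer times.

Let $\cN$ be a real Hilbert space with orthonormal basis $(h_j)_{j\ge1}$, and give $\Omega=\R^{\mathbb N}$ the standard Gaussian product measure. The \emph{isonormal process} on $\cN$ is $W(h)=\sum_j\ip{h}{h_j}\omega_j$. It is linear in $h$, and $W(h)$ is centered Gaussian with variance $\|h\|^2$. Each orthogonal operator $u$ on $\cN$ induces an automorphism $G$ of $\Omega$ with $W(h)\circ G=W(uh)$.

\section{Latent groups and their dynamics}\label{sec:model}

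Our model has two ingredients: a latent geometry, which varies, and a noise, which will be chosen once and for all.

\begin{definition}[Latent group]
A \emph{latent group} is a nonzero countable additive subgroup $\Lambda$ of a real Hilbert space. We write $|\cdot|$ for the norm and $H_\Lambda$ for the closed linear span of $\Lambda$. An \emph{embedding} $\theta:\Lambda\to\Lambda'$ is an additive norm-preserving map. We write $\Lambda\cong\Lambda'$ if there is a bijective embedding, and $\Lambda\oplus\Lambda'$ for the orthogonal direct sum.
\end{definition}

By polarization an embedding preserves inner products, so it extends to a linear isometry $H_\Lambda\to H_{\Lambda'}$.

\begin{definition}[Noise spectrum]\label{def:noise}
A \emph{noise spectrum} is a measure $\nu=\sum_{k\ge1}\nu_k$ on $\R$, where the $\nu_k$ are symmetric probability measures with pairwise disjoint compact supports $A_k$, such that $\sum_k\max A_k<\infty$ and, for each $k$, $\int\e(tx)\dd\nu_k(x)\to0$ as $|t|\to\infty$.
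\end{definition}

\paragraph{The driving noise.} Let $\cN_\Lambda$ be the real Hilbert space of $\nu$-square-integrable functions $h$ with values in the complexification of $H_\Lambda$ that satisfy $h(-x)=\overline{h(x)}$. For $t\in\R$, $h\in\cN_\Lambda$ and $\lambda\in\Lambda$, define elements of $\cN_\Lambda$ by
\[
(u_th)(x)=\e(tx)h(x),\qquad (b_t\lambda)(x)=(\e(tx)-1)\lambda .
\]
The second is square-integrable because $\int x^2\dd\nu<\infty$. Both are continuous in $t$, the operators $u_t$ are orthogonal, and $b_{t+t'}\lambda=b_t\lambda+u_tb_{t'}\lambda$. Let $W$ be the isonormal process on $\cN_\Lambda$, and let $G^t$ be the automorphism of $\Omega$ induced by $u_t$.

\paragraph{The system.} Let $Y$ be the compact group of all homomorphisms from $\Lambda$ to the unit circle, with its Haar probability measure. No continuity is required of these homomorphisms. Since $\Lambda$ is countable, $Y$ is metrizable, and for each $t$ the formula
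\[
c_t(\omega)(\lambda)=\exp\bigl(iW(b_t\lambda)(\omega)\bigr)
\]
defines an element $c_t(\omega)$ of $Y$ for almost every $\omega$.

\begin{definition}[Latent group model]
On $X_\Lambda=\Omega\times Y$ with the product measure, set
\[
T_\Lambda^t(\omega,y)=\bigl(G^t\omega,\;c_t(\omega)\,y\bigr).
\]
We write $T_\Lambda=T^1_\Lambda$ and denote its Koopman operator by $U_\Lambda$.
\end{definition}

All computations use the functions $E(h,\lambda)(\omega,y)=e^{iW(h)(\omega)}y(\lambda)$. They satisfy
\begin{gather}
E(h,\lambda)E(h',\lambda')=E(h+h',\lambda+\lambda'),\qquad
\int E(h,\lambda)=e^{-\|h\|^2/2}\,\mathbf 1_{\{\lambda=0\}},\label{eq:algebra}\\
E(h,\lambda)\circ T_\Lambda^t=E(u_th+b_t\lambda,\lambda).\label{eq:action}
\end{gather}
Call $E(h,\lambda)$ \emph{elementary} if $h$ vanishes outside finitely many of the sets $A_k$. The elementary functions span a unital algebra of bounded functions that is closed under conjugation and generates the $\sigma$-algebra modulo null sets. Their span is therefore dense in $L^p$ for $1\le p<\infty$. It follows from \eqref{eq:action} that $(T_\Lambda^t)$ is a flow.

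As in the independent subspace model of~\cite{wang}, orthogonal latent directions receive independent noise. This gives the first part of the next lemma.

\begin{lemma}\label{lem:functor}
For all latent groups $\Lambda,\Lambda'$:
(i) $T_{\Lambda\oplus\Lambda'}\cong T_\Lambda\times T_{\Lambda'}$;
(ii) if $\Lambda$ embeds in $\Lambda'$ then $T_\Lambda$ is a factor of $T_{\Lambda'}$, and if $\Lambda\cong\Lambda'$ then $T_\Lambda\cong T_{\Lambda'}$.
The maps that realize these relations intertwine the whole flows.
\end{lemma}

A rotation of the latent space can thus turn one pair of independent factors into another. The following example uses the rotation by which Fournier~\cite{fournier} answered Ulam's question for incomplete metric spaces. The lemma and the example are proved in Appendix~\ref{app:example}.

\begin{graybox}
\begin{example}\label{ex:solenoid}
Let $\Lambda=\Z[\frac12]\subset\R$, $S=T_\Lambda$ and $T=T_{\sqrt2\Lambda}$. Identifying $\sqrt2q$ with $q$, we may regard both as acting on $\Omega\times Y$, where $Y$ is the dyadic solenoid. They differ only in that the noise of $T$ is $\sqrt2$ times as large. The map
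\[
(\omega_1,y_1,\omega_2,y_2)\longmapsto
\Bigl(\frac{\omega_1+\omega_2}{\sqrt2},\;y_1y_2,\;\frac{\omega_1-\omega_2}{\sqrt2},\;y_1y_2^{-1}\Bigr)
\]
is an isomorphism from $S\times S$ to $T\times T$.
\end{example}
\end{graybox}

The example works for every noise spectrum. The difficulty is to choose one for which $S$ and $T$ can be told apart.

\section{Theory: diffusion-based identification and its consequences}\label{sec:theory}

We first choose the noise and identify the latent group from the dynamics. We then apply this to Cartesian roots, and after that to arbitrary relations between products.

\subsection{Identifying the latent group}

\paragraph{Overview.} We show that, for a suitable noise, the generator of Gaussian noising on $Y$ is a function of $U_\Lambda$. Every factor map must then respect this generator, which is enough to recover $\Lambda$. The proofs are in Appendices~\ref{app:diffusion} and~\ref{app:identify}.

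Put $\chi_\lambda(\omega,y)=y(\lambda)$ and $L_\lambda=L^2(\Omega)\chi_\lambda$. Fourier expansion in $y$ gives
\[
L^2(X_\Lambda)=\bigoplus_{\lambda\in\Lambda}L_\lambda=\bigoplus_{s\ge0}\cE_s,
\qquad\text{where }\cE_s=\bigoplus_{|\lambda|^2=s}L_\lambda .
\]
Noising at level $\tau$ multiplies $y$ by the random character $\lambda\mapsto\exp(i\sqrt{2\tau}N(\lambda))$, where $N$ is an independent isonormal process on $H_\Lambda$. The corresponding Markov operator is $e^{-\tau\Delta_\Lambda}$, where $\Delta_\Lambda$ acts on $\cE_s$ as multiplication by $s$.

\begin{theorem}\label{thm:diffusion}
There are a noise spectrum $\nu$ and a Borel function $\phi:\TT\to[0,\infty]$ such that, for every latent group $\Lambda$:
\begin{enumerate}
\item[(i)] For each $s\in[0,\infty)$, the spectral subspace of $\{\phi=s\}$ is $\cE_s$. In other words, $\Delta_\Lambda=\phi(U_\Lambda)$.
\item[(ii)] The set $\{|\lambda|:\lambda\in\Lambda\}$ is determined by the spectral isomorphism class of $T_\Lambda$.
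\item[(iii)] The flow $(T_\Lambda^t)$ is mixing of all orders, and $T_\Lambda$ has singular spectrum and zero entropy.
\end{enumerate}
\end{theorem}

We fix this $\nu$ from now on. The group $\Z[\frac12]$ contains a vector of length $1$ and $\sqrt2\,\Z[\frac12]$ does not. So part (ii) and Example~\ref{ex:solenoid} already answer Thouvenot's question. Since factor maps also respect products of functions, we can recover more than the lengths.

\begin{theorem}\label{thm:identify}
Let $\Lambda,\Lambda'$ be latent groups. Then $T_\Lambda$ is a factor of $T_{\Lambda'}$ if and only if $\Lambda$ embeds in $\Lambda'$, and $T_\Lambda\cong T_{\Lambda'}$ if and only if $\Lambda\cong\Lambda'$.
\end{theorem}

\begin{graybox}
\textbf{Intuition.} The spectral measure of $\chi_\lambda$ is the law of the sum, modulo $1$, of the points of a Poisson process with intensity $|\lambda|^2\nu$. We place the sets $A_k$ at such widely separated scales that this single number reveals a signed count of the points in $A_k$, for all large $k$. The law of large numbers then recovers $|\lambda|^2$, and $\phi$ is the estimator that does so. For Theorem~\ref{thm:identify}, the characters of $Y$ can be recognized from the diffusion. Up to a phase, they are the only eigenfunctions of modulus one whose squares are eigenfunctions with four times the eigenvalue.
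\end{graybox}

\subsection{Cartesian roots}

\paragraph{Overview.} Example~\ref{ex:solenoid} gives isomorphisms between even powers. We now obtain them for all powers beyond the first, with latent groups that still span only a plane. The proof is in Appendix~\ref{app:roots}.

\begin{theorem}\label{thm:roots}
There are automorphisms $S$ and $T$, mixing of all orders, with singular spectrum and zero entropy, such that:
\begin{enumerate}
\item[(i)] $S^{\times n}\cong T^{\times n}$ for every $n\ge2$, and $S\times S\cong S\times T$;
\item[(ii)] $S$ and $T$ are not spectrally isomorphic, and neither is a factor of the other.
\end{enumerate}
\end{theorem}

\begin{graybox}
\textbf{Intuition.} The tangent bundle of the two-sphere has no continuous unit section, but the sum of two or more copies of it is trivial. Evaluating a countable module of analytic sections at one generic point turns the bundle into a latent group, and it loses no algebraic identity between sections. The hairy ball theorem then says that this group has no vector of length $1$, which the spectrum detects.
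\end{graybox}

\subsection{Arbitrary relations between products}

\paragraph{Overview.} Theorem~\ref{thm:roots} shows that uniqueness of roots and cancellation both fail. The next result shows that any system of equations and inequations between finite products of countably many unknowns can be solved by mixing automorphisms, provided it can be solved in some commutative semigroup. The proof is in Appendix~\ref{app:universal}.

\begin{theorem}\label{thm:universal}
Let $(M,+)$ be a countable commutative semigroup. There are pairwise non-isomorphic automorphisms $T_a$, $a\in M$, of nonatomic spaces, each mixing of all orders, with singular spectrum and zero entropy, such that
\[
T_{a+b}\cong T_a\times T_b\qquad\text{for all }a,b\in M .
\]
\end{theorem}

\begin{graybox}
\textbf{Intuition.} Ketonen~\cite{ketonen} proved the corresponding statement for countable Boolean algebras. We realize these algebras as the algebras of orthogonal summands of latent groups. The groups are generated from two generic vectors, and genericity rules out every splitting except the intended ones. Theorem~\ref{thm:identify} carries the result over to dynamics.
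\end{graybox}

Three special cases are worth recording.
\begin{itemize}
\item For $M=\Z/2\Z$, the automorphism $T=T_1$ satisfies $T\cong T^{\times3}$ and $T\not\cong T^{\times2}$. Thus $T$ and $T\times T$ are not isomorphic, although each is a direct factor of the other.
\item For $M=\Z/m\Z$, we have $T_0^{\times n}\cong T_1^{\times n}$ exactly when $m$ divides $n$.
\item For $M=\{1,\dots,m\}$ with the operation $\min(a+b,m)$, we have $T_1^{\times n}\cong T_m^{\times n}$ exactly when $n\ge m$.
\end{itemize}

Theorems~\ref{thm:roots} and~\ref{thm:universal} also give mixing flows with the same relations. Every isomorphism in their proofs comes from Lemma~\ref{lem:functor}, so it is an isomorphism of flows. Every negative assertion already holds for the time-one maps.

\section{Related works}\label{sec:related}

\noindent\textbf{Cartesian roots in ergodic theory.} The closest earlier work consists of the positive results of Ryzhikov and Troitskaya~\cite{rt}, Ku{\l}aga~\cite{kulaga} and Ryzhikov~\cite{ryzhikov}, which assume special weak limits or a primeness property for joinings. Theorem~\ref{thm:roots} shows that some such hypothesis is necessary. Roots with respect to \emph{composition} are a different matter. Their non-uniqueness is among the applications of Rudolph's theory of minimal self-joinings~\cite{rudolph}.

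\medskip
\noindent\textbf{Gaussian cocycles.} Circle-valued cocycles obtained by exponentiating a Gaussian variable were studied by Lema\'nczyk, Lesigne and Skrenty~\cite{lls}. Our cocycles are of this kind, with values in a larger compact group. The connection between Hilbert space cocycles, exponential vectors and infinitely divisible laws is classical~\cite{ps}. So is the use of lacunary L\'evy measures to produce singular laws~\cite{hw}. To combine singularity with mixing we use an independent set constructed by Rudin~\cite{rudin}.

\medskip
\noindent\textbf{Roots in other categories.} Ulam's question has a negative answer for topological spaces~\cite{fox} and for metric spaces~\cite{fournier}. Recent work settles it negatively for complete metric spaces and positively for compact ones~\cite{lytchak,ishiki}. The module behind Theorem~\ref{thm:roots} is the standard stably free module of tangent fields on the sphere~\cite{swan}, which Hochster~\cite{hochster} applied to a cancellation problem for rings. Theorem~\ref{thm:universal} rests on Ketonen's theorem~\cite{ketonen}. Its use of generic vectors is modeled on Corner's realization of rings as endomorphism rings~\cite{corner}.

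\medskip
\noindent\textbf{Disentanglement.} Rotations of Gaussian sources are the basic obstruction to identifiability in independent component analysis~\cite{comon}. Like Wang et al.~\cite{wang}, we identify orthogonal latent factors through a diffusion that acts on them separately. Our proofs do not use their theorems.

\section{Conclusion}\label{sec:conclusion}

An automorphism is not determined by its Cartesian square, nor by all of its higher Cartesian powers together, even when it is mixing of all orders. The reason is that the classification of countable subgroups of Hilbert space, with their orthogonal sums, is contained in the classification of automorphisms, with their products. Our method depends on singular spectrum. It does not decide Thouvenot's question within the class of $K$-automorphisms, or of automorphisms with Lebesgue spectrum.

\appendix

\section{Proofs of Lemma~\ref{lem:functor} and Example~\ref{ex:solenoid}}\label{app:example}

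Here and below, a prime marks the objects attached to $\Lambda'$.

\begin{proof}[Proof of Lemma~\ref{lem:functor}]
We begin with (ii). Extend the embedding $\theta$ to a linear isometry $H_\Lambda\to H_{\Lambda'}$ and complexify it. Applied pointwise, it gives a linear isometry $\theta:\cN_\Lambda\to\cN_{\Lambda'}$ with $\theta u_t=u'_t\theta$ and $\theta b_t\lambda=b'_t\theta\lambda$. Let $(h_j)$ be the basis that defines $W$, and set
\begin{equation}\label{eq:pi}
\pi(\omega',y')=\Bigl(\bigl(W'(\theta h_j)(\omega')\bigr)_{j\ge1},\;y'\circ\theta\Bigr).
\end{equation}
The variables $W'(\theta h_j)$ are independent standard Gaussians. The character $y'\circ\theta$ has Haar law, since $\int y'(\theta\lambda)\dd y'=0$ for $\lambda\ne0$. Hence $\pi$ preserves measure. Moreover $E(h,\lambda)\circ\pi=E'(\theta h,\theta\lambda)$, so $\pi$ intertwines the flows by \eqref{eq:action}. If $\theta$ is bijective, the same construction for $\theta^{-1}$ gives an inverse of $\pi$.

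Taking $\theta$ to be the identity shows that the system does not depend on the basis, up to isomorphism. For (i), note that $\cN_{\Lambda\oplus\Lambda'}=\cN_\Lambda\oplus\cN_{\Lambda'}$, and use the union of the two bases. The underlying space becomes $(\Omega\times\Omega')\times(Y\times Y')$. Both $u_t$ and $b_t$ act summand by summand, so the flow is the product flow.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:solenoid}]
Define $\theta:\sqrt2\Lambda\oplus\sqrt2\Lambda\to\Lambda\oplus\Lambda$ by $\theta(\sqrt2q,\sqrt2r)=(q+r,q-r)$. It is additive and preserves norms. It is onto because $\Lambda$ is closed under division by $2$. On the noise spaces it sends $(h,0)$ to $(h,h)/\sqrt2$ and $(0,h)$ to $(h,-h)/\sqrt2$. Also $y_1(q+r)\,y_2(q-r)=(y_1y_2)(q)\,(y_1y_2^{-1})(r)$. So the isomorphism \eqref{eq:pi} is the map in the example.
\end{proof}

\section{Proof of Theorem~\ref{thm:diffusion}}\label{app:diffusion}

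\subsection{Main proof}

We use the following standard fact. If a finite measure $\rho$ on $\R$ satisfies $\int\e(tx)\dd\rho\to0$ as $|t|\to\infty$, then
\begin{equation}\label{eq:RL}
\int g(x)\e(tx)\dd\rho(x)\longrightarrow0\qquad\text{for every }g\in L^1(\rho).
\end{equation}
This is clear for linear combinations of the functions $\e(\tau x)$, $\tau\in\R$, and these are dense in $L^1(\rho)$.

The noise is supplied by the next lemma, which is proved in Section~\ref{app:decode}.

\begin{lemma}\label{lem:decode}
There are a noise spectrum $\nu=\sum_k\nu_k$ and a Borel function $\phi:\TT\to[0,\infty]$, equal to $\infty$ Lebesgue-almost everywhere, with the following property. Let $s\in[0,\infty)$. Let $\kappa$ be a measure on $\bigcup_kA_k$ that is finite on every $A_k$ and equals $s\nu_k$ on $A_k$ for all large $k$. Then, almost surely, the sum $\Sigma$ of the points of a Poisson process with intensity $\kappa$ converges absolutely and $\phi(\Sigma\bmod1)=s$.
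\end{lemma}

\paragraph{Parts (i) and (ii).} Let $f=E(h,\lambda)$ be elementary and put $s=|\lambda|^2$. We have
\[
(u_nh+b_n\lambda-h)(x)=(\e(nx)-1)\,(h(x)+\lambda).
\]
By \eqref{eq:algebra} and \eqref{eq:action}, it follows that
\[
\ip{U_\Lambda^nf}{f}=\exp\Bigl(-\int(1-\cos2\pi nx)\dd\kappa(x)\Bigr),
\qquad\text{where }\mathrm d\kappa=|h+\lambda|^2\dd\nu .
\]
The measure $\kappa$ satisfies the hypothesis of Lemma~\ref{lem:decode}, and $\int|x|\dd\kappa<\infty$. It is symmetric because $h(-x)+\lambda$ is the conjugate of $h(x)+\lambda$. The exponential formula for Poisson processes therefore gives
\[
\mathbb E\,\e(n\Sigma)=\exp\int(\e(nx)-1)\dd\kappa(x)=\ip{U_\Lambda^nf}{f}.
\]
Thus $\sigma_f$ is the law of $\Sigma\bmod1$, and it is concentrated on $\{\phi=s\}$.

The elementary functions with a given $\lambda$ span a dense subspace of $L_\lambda$. Hence $\cE_s$ lies in the spectral subspace of $\{\phi=s\}$, for every $s\in[0,\infty)$. These spectral subspaces are mutually orthogonal and the $\cE_s$ span $L^2(X_\Lambda)$, so all the inclusions are equalities. This proves (i). In particular, the spectral subspace of $\{\phi=s\}$ is nonzero exactly when $s=|\lambda|^2$ for some $\lambda\in\Lambda$. Since $\phi$ does not depend on $\Lambda$, this proves (ii).

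\paragraph{Part (iii).} By (i), every spectral measure is concentrated on the Lebesgue null set $\{\phi<\infty\}$. So the spectrum is singular and the entropy is zero.

By H\"older's inequality and density in $L^m$, it suffices to prove \eqref{eq:mixing} for elementary functions $f_j=E(h_j,\lambda_j)$. If $\sum_j\lambda_j\ne0$, both sides vanish. If $\sum_j\lambda_j=0$, then by \eqref{eq:algebra} and \eqref{eq:action} the left side is $e^{-V/2}$, where
\[
V=\int\Bigl|\sum_{j=1}^m\e(t_jx)\bigl(h_j(x)+\lambda_j\bigr)\Bigr|^2\dd\nu(x).
\]
Let $V_k$ be the same integral taken over $A_1\cup\dots\cup A_k$. Expanding the square and applying \eqref{eq:RL} to the cross terms, we find that for fixed $k$
\[
V_k\longrightarrow\sum_{j=1}^m\int_{A_1\cup\dots\cup A_k}|h_j+\lambda_j|^2\dd\nu
\qquad\text{as }\min_{j\ne l}|t_j-t_l|\to\infty .
\]
If some $\lambda_j\ne0$, this limit tends to infinity with $k$. Since $V\ge V_k$, we get $e^{-V/2}\to0=\prod_j\int f_j$. If every $\lambda_j=0$, then $V=V_k$ for a fixed large $k$. In that case $e^{-V/2}\to\prod_je^{-\|h_j\|^2/2}=\prod_j\int f_j$. \qed

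\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

We rely on the following published result.

\begin{theorem}[Rudin~\cite{rudin}]
There is a compact set $Q\subset\R$, linearly independent over the rationals, that carries a probability measure $\rho$ with $\int\e(tx)\dd\rho(x)\to0$ as $|t|\to\infty$.
\end{theorem}

The group generated by $Q$ is $\sigma$-compact. It is a proper subgroup of $\R$, since it omits $x/2$ for $x\in Q$. A measurable subgroup of positive measure contains an interval by Steinhaus's theorem, so this group is Lebesgue null. The group generated by $Q$ and finitely many further numbers is a countable union of its translates, and is null too.

\paragraph{The noise spectrum.} Put $\delta_0=1$. We choose numbers $a_k,\delta_k>0$ and measures $\nu_k$ inductively. The support of $\nu_k$ will be $A_k=A_k^+\cup(-A_k^+)$, where $A_k^+$ is a translate of a compact subset of $Q$.

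At step $k$, let $F_k\subset\TT$ be the set of sums modulo $1$ of at most $k^2$ elements of $A_1\cup\dots\cup A_{k-1}$. Repetitions and the empty sum are allowed. The set $F_k$ is compact, and by the preceding paragraph $F_k$ and $F_k-F_k$ are null. We can therefore choose $a_k\in(0,\delta_{k-1}/4)$ with
\[
ja_k\bmod1\notin F_k-F_k\qquad\text{for all integers }j\text{ with }1\le|j|\le2k .
\]
The compact null sets $F_k+ja_k$, $|j|\le k$, are then pairwise disjoint. Let $B_{k,j}$ be the closed $3k\delta_k$-neighborhood of $F_k+ja_k$ in $\TT$. Choose $\delta_k\in(0,a_k/4)$ so small that these neighborhoods are pairwise disjoint and their union $B_k$ has Lebesgue measure at most $2^{-k}$.

Restrict $\rho$ to a closed interval of length $\delta_k$ and positive mass. Normalize the restriction, and translate it into $[a_k,a_k+\delta_k]$. Let $A_k^+$ be the support of the resulting measure, and let $\nu_k$ be the average of this measure and its reflection. By \eqref{eq:RL}, the Fourier transform of $\nu_k$ vanishes at infinity. Since $A_k^+\subset[a_k,2a_k]$ and $a_{k+1}<a_k/16$, the sets $A_k$ are disjoint and $\sum_k\max A_k<\infty$. So $\nu=\sum_k\nu_k$ is a noise spectrum.

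We also have $a_{k+r}\le4^{-r}\delta_k$ and $k+r\le(k+1)r$ for $r\ge1$. Hence
\begin{equation}\label{eq:tail}
\sum_{l>k}2l\,a_l\le(k+1)\,\delta_k\sum_{r\ge1}2r\,4^{-r}=\tfrac89(k+1)\,\delta_k\le2k\delta_k .
\end{equation}

\paragraph{The estimator.} Define $z_k:\TT\to\Z$ by $z_k=j$ on $B_{k,j}$ and $z_k=0$ off $B_k$. Set
\[
\phi(x)=\begin{cases}\displaystyle\limsup_{n\to\infty}\frac1n\sum_{k=1}^nz_k(x)^2&\text{if }x\in B_k\text{ for all large }k,\\[2mm] \infty&\text{otherwise.}\end{cases}
\]
This function is Borel. By the Borel--Cantelli lemma, it is infinite Lebesgue-almost everywhere.

\paragraph{Correctness.} Consider a Poisson process with intensity $\kappa$. Let $N_k^\pm$ be the number of its points in $\pm A_k^+$, and put $N_k=N_k^++N_k^-$. These numbers are finite. For large $k$ the variables $N_k^\pm$ are independent Poisson variables of mean $s/2$. By Borel--Cantelli, almost surely $N_l\le l$ for all large $l$. Consequently, almost surely, every sufficiently large $k$ satisfies
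\[
\sum_{l<k}N_l\le k^2\qquad\text{and}\qquad N_l\le l\quad\text{for all }l\ge k .
\]
Fix such a $k$ and split $\Sigma$ into three parts.
\begin{itemize}
\item The points in $A_1\cup\dots\cup A_{k-1}$ add up, modulo $1$, to an element of $F_k$.
\item The points in $A_k$ add up to within $k\delta_k$ of $ja_k$, where $j=N_k^+-N_k^-$ and $|j|\le k$.
\item The absolute values of the remaining points add up to at most $2k\delta_k$, by \eqref{eq:tail}.
\end{itemize}
So the sum converges absolutely and $\Sigma\bmod1\in B_{k,j}$. Thus $z_k(\Sigma\bmod1)=N_k^+-N_k^-$ for all large $k$. From some index on, the variables $(N_k^+-N_k^-)^2$ are independent and identically distributed with mean $s$. The strong law of large numbers gives $\phi(\Sigma\bmod1)=s$ almost surely. \qed

\section{Proof of Theorem~\ref{thm:identify}}\label{app:identify}

\subsection{Main proof}

For $F\in L^2(Y)$ and $\mu\in\Lambda$, write $\widehat F(\mu)=\int F(y)\overline{y(\mu)}\dd y$. The following lemma, proved in Section~\ref{app:character}, recognizes characters.

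\begin{lemma}\label{lem:character}
Let $\Lambda$ be a latent group, $s\ge0$, and $F:Y\to\mathbb C$ a measurable function with $|F|=1$ almost everywhere. Suppose that $\widehat F$ is supported in $\{|\mu|^2=s\}$ and $\widehat{F^2}$ is supported in $\{|\mu|^2=4s\}$. Then $F$ has exactly one nonzero Fourier coefficient.
\end{lemma}

The ``if'' assertions of the theorem are in Lemma~\ref{lem:functor}. For the converses, let $\pi:X_{\Lambda'}\to X_\Lambda$ be a factor map and put $\Psi f=f\circ\pi$. This isometry intertwines the Koopman operators, so it preserves spectral measures. By Theorem~\ref{thm:diffusion}(i),
\begin{equation}\label{eq:levels}
\Psi\cE_s\subset\cE'_s\quad\text{for every }s\ge0,\qquad\text{and in particular}\quad\Psi L_0\subset L'_0 .
\end{equation}

Fix $\lambda\in\Lambda$, and put $s=|\lambda|^2$ and $F=\Psi\chi_\lambda$. Then $|F|=1$, $F\in\cE'_s$ and $F^2=\Psi\chi_{2\lambda}\in\cE'_{4s}$. Expand
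\[
F(\omega',y')=\sum_{\mu\in\Lambda'}\alpha_\mu(\omega')\,y'(\mu).
\]
Since $\Lambda'$ is countable, Lemma~\ref{lem:character} applies to $F(\omega',\cdot)$ for almost every $\omega'$. So exactly one $\alpha_\mu(\omega')$ is nonzero.

We claim that the index $\mu$ does not depend on $\omega'$. By \eqref{eq:action}, $\chi_\lambda\circ T_\Lambda=E(b_1\lambda,0)\chi_\lambda$. Hence $F\circ T_{\Lambda'}=gF$, where $g=\Psi E(b_1\lambda,0)$. The function $g$ has modulus one, and by \eqref{eq:levels} it depends only on $\omega'$. Write $G'$ for the time-one map on $\Omega'$. Comparing Fourier coefficients gives
\[
\alpha_\mu(G'\omega')\,c'_1(\omega')(\mu)=g(\omega')\,\alpha_\mu(\omega').
\]
So $|\alpha_\mu|$ is an invariant function. It is constant, because $T_{\Lambda'}$ is mixing. This proves the claim.

There is therefore a unique $\theta(\lambda)\in\Lambda'$ with $\Psi\chi_\lambda\in L'_{\theta(\lambda)}$, and $|\theta(\lambda)|=|\lambda|$. The identity $\Psi\chi_{\lambda_1+\lambda_2}=\Psi\chi_{\lambda_1}\cdot\Psi\chi_{\lambda_2}$ shows that $\theta$ is additive. Hence $\theta$ is an embedding.

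Finally, $L_\lambda=L_0\chi_\lambda$ and \eqref{eq:levels} give $\Psi L_\lambda\subset L'_{\theta(\lambda)}$. The range of $\Psi$ is thus orthogonal to $L'_\mu$ for every $\mu\notin\theta(\Lambda)$. If $\pi$ is an isomorphism, then $\Psi$ is onto, and so $\theta$ is onto. \qed

\subsection{Proof of Lemma~\ref{lem:character}}\label{app:character}

For $\zeta\in\Lambda$ we have the absolutely convergent sum
\[
\widehat{F^2}(\zeta)=\sum_{\mu_1+\mu_2=\zeta}\widehat F(\mu_1)\widehat F(\mu_2).
\]
Suppose $|\zeta|^2=4s$. In a nonzero term $|\mu_1|^2=|\mu_2|^2=s$, and the parallelogram law gives $|\mu_1-\mu_2|^2=2s+2s-4s=0$. So $\widehat{F^2}(2\mu)=\widehat F(\mu)^2$ whenever $|\mu|^2=s$, and every other coefficient of $F^2$ vanishes. Parseval's identity for $F$ and for $F^2$ yields
\[
\sum_\mu|\widehat F(\mu)|^2=1=\sum_\mu|\widehat F(\mu)|^4 .
\]
Hence every $|\widehat F(\mu)|$ is $0$ or $1$, and exactly one is $1$. \qed

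\section{Proof of Theorem~\ref{thm:roots}}\label{app:roots}

\subsection{Main proof}

Let $\cR$ be the ring of functions on the unit sphere of $\R^3$ generated by $1$, the coordinates $x_1,x_2,x_3$, and $(1+x_3^2)^{-1/2}$. It is countable. Each nonzero element is real-analytic on the sphere, so its zero set has area zero. Choose a point $p$ of the sphere at which no nonzero element of $\cR$ vanishes, and let $R=\{f(p):f\in\cR\}$. This is a countable subring of $\R$. Define latent groups
\[
\Lambda_0=R^2\subset\R^2,\qquad\Lambda_1=\{v\in R^3:\ip vp=0\}\subset p^\perp .
\]
We prove the following lemma in Section~\ref{app:sphere}.

\begin{lemma}\label{lem:sphere}
(a) $\Lambda_1\oplus R\cong R^3$. (b) $\Lambda_1\oplus\Lambda_1\cong R^4$. (c) $\Lambda_1$ contains no unit vector. (d) $\Lambda_1$ does not embed in $\Lambda_0$.
\end{lemma}

Set $S=T_{\Lambda_0}$ and $T=T_{\Lambda_1}$. Their mixing, spectrum and entropy are given by Theorem~\ref{thm:diffusion}(iii).

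By (a), $R^{2n}\oplus\Lambda_1\cong R^{2n+2}$ for all $n\ge1$. Induction starting from (b) gives $\Lambda_1^{\oplus n}\cong R^{2n}=\Lambda_0^{\oplus n}$ for all $n\ge2$. We also have $\Lambda_0\oplus\Lambda_1\cong\Lambda_0\oplus\Lambda_0$. Part (i) now follows from Lemma~\ref{lem:functor}.

The group $\Lambda_0$ contains the unit vector $(1,0)$. By (c) and Theorem~\ref{thm:diffusion}(ii), $S$ and $T$ are not spectrally isomorphic. By (c) and (d), neither group embeds in the other. By Theorem~\ref{thm:identify}, neither automorphism is a factor of the other. \qed

\subsection{Proof of Lemma~\ref{lem:sphere}}\label{app:sphere}

Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the standard basis of $\R^3$. The vectors $\tau_j=\varepsilon_j-p_jp$ belong to $\Lambda_1$ and span $p^\perp$.

(a) The formula $v=(v-\ip vp\,p)+\ip vp\,p$ splits $R^3$ as the orthogonal sum of $\Lambda_1$ and $Rp$. Since $|p|=1$, we have $Rp\cong R$.

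(b) Put $v=(1+p_3^2)^{-1/2}\tau_1$ and $w=(1+p_3^2)^{-1/2}\tau_2$. These vectors lie in $\Lambda_1$, and
\[
|v|^2+|w|^2=\frac{2-p_1^2-p_2^2}{1+p_3^2}=1 .
\]
Let $J$ be the cross product with $p$. It is a skew-symmetric isometry of $p^\perp$ and maps $\Lambda_1$ into itself. Therefore the four vectors
\[
(v,w),\qquad(Jv,-Jw),\qquad(-w,v),\qquad(Jw,Jv)
\]
lie in $\Lambda_1\oplus\Lambda_1$ and form an orthonormal basis of $p^\perp\oplus p^\perp$. The group $\Lambda_1\oplus\Lambda_1$ is an $R$-module, and inner products of its elements lie in $R$. So it consists exactly of the vectors whose coordinates in this basis lie in $R$.

(c) Suppose $f(p)$ is a unit vector in $\Lambda_1$, where $f\in\cR^3$. The functions $\ip{f(x)}x$ and $|f(x)|^2-1$ belong to $\cR$ and vanish at $p$. By the choice of $p$, they vanish identically. Then $f$ is a continuous unit tangent field on the two-sphere, contrary to the hairy ball theorem.

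(d) An embedding would extend to a linear isometry $\theta:p^\perp\to\R^2$, which is onto by dimension. The unit vector $v=\theta^{-1}(1,0)\in p^\perp$ has coordinates $v_j=\ip v{\tau_j}=\ip{(1,0)}{\theta\tau_j}\in R$. So $v\in\Lambda_1$, contrary to (c). \qed

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\subsection{Main proof}

We rely on the following published result.

\begin{theorem}[Ketonen~\cite{ketonen}]
Every countable commutative semigroup embeds in the semigroup of isomorphism types of countable Boolean algebras under direct product.
\end{theorem}

Apply this to $M$ with a new identity element $o$ adjoined. Stone duality gives pairwise non-homeomorphic compact metrizable zero-dimensional spaces $K_a$ such that $K_{a+b}$ is homeomorphic to the disjoint union $K_a\sqcup K_b$. For $a\in M$ the space $K_a$ is nonempty, since otherwise $K_a=K_{a+o}$ would be homeomorphic to $K_o$. Let $K$ be the topological disjoint union of countably infinitely many copies of each $K_a$, $a\in M$. The next lemma is proved in Section~\ref{app:boolean}.

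\begin{lemma}\label{lem:boolean}
One can assign a latent group $\Lambda_C$ to each nonempty compact open set $C\subset K$ so that:
(a) $\Lambda_{C\cup C'}\cong\Lambda_C\oplus\Lambda_{C'}$ whenever $C\cap C'=\emptyset$;
(b) $\Lambda_C\cong\Lambda_{C'}$ if and only if $C$ and $C'$ are homeomorphic.
\end{lemma}

Let $C_a$ be one of the copies of $K_a$ in $K$, and set $T_a=T_{\Lambda_{C_a}}$. The underlying space is nonatomic because it has a Gaussian coordinate. Theorem~\ref{thm:diffusion}(iii) gives the mixing, spectrum and entropy.

The set $C_{a+b}$ splits into two compact open sets homeomorphic to $C_a$ and $C_b$. By Lemma~\ref{lem:boolean}, $\Lambda_{C_{a+b}}\cong\Lambda_{C_a}\oplus\Lambda_{C_b}$, and Lemma~\ref{lem:functor} gives $T_{a+b}\cong T_a\times T_b$. If $T_a\cong T_b$, then $\Lambda_{C_a}\cong\Lambda_{C_b}$ by Theorem~\ref{thm:identify}. So $K_a$ and $K_b$ are homeomorphic, and $a=b$. \qed

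\subsection{Proof of Lemma~\ref{lem:boolean}}\label{app:boolean}

\paragraph{A ring of operators.} The space $K$ has only countably many compact open subsets. Suppose that two of them, $C$ and $C'$, are homeomorphic. Their union meets only finitely many of the copies that make up $K$. So there is a compact open set $C''$ that is homeomorphic to both and disjoint from both. Exchanging $C$ with $C''$, and then $C''$ with $C'$, gives a homeomorphism of $K$ that carries $C$ onto $C'$. Choose one such homeomorphism for each homeomorphic pair, and let $\Gamma$ be the countable group they generate. Let $D\subset K$ be a countable dense $\Gamma$-invariant set.

Let $\cA$ be the set of operators on the real space $\ell^2(D)$ of the form
\[
(rv)(x)=\sum_{j=1}^nf_j(x)\,v(g_jx),
\]
where $g_j\in\Gamma$ and each $f_j:K\to\Z$ is continuous with compact support. It is a countable ring of bounded operators, closed under adjoints. It contains the operator $1_C$ of multiplication by the indicator of any compact open set $C$. The matrix of $r$ has integer entries, and the sum of its row $x$ is $\sum_jf_j(x)$. So the row sums extend to a continuous function on $K$.

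\paragraph{Two generic vectors.} There are $\xi,\eta\in\ell^2(D)$ such that $\eta$ has no zero coordinate and, for all $r_1,r_2,r_3\in\cA$,
\begin{equation}\label{eq:generic}
\ip\xi{r_1\xi}+\ip\xi{r_2\eta}+\ip\eta{r_3\eta}=0
\quad\Longrightarrow\quad r_1+r_1^*=0\ \text{ and }\ r_2=0 .
\end{equation}
To see this, let all the coordinates of $\xi$ and $\eta$ be independent centered Gaussians with positive summable variances. Suppose that $r_1+r_1^*$ or $r_2$ has a nonzero entry at $(x,x')$. Then the monomial $\xi(x)\xi(x')$ or $\xi(x)\eta(x')$, respectively, has a nonzero coefficient in the expression on the left. Conditionally on all other coordinates, that expression is a nonzero polynomial in one or two Gaussian variables. So it vanishes with probability zero. Since $\cA$ is countable, almost every pair $(\xi,\eta)$ has the required properties.

\paragraph{The groups.} For a compact open set $C$, define
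\[
\Lambda_C=\{q\xi+r\eta:\ q,r\in1_C\cA\}\subset\ell^2(D\cap C),
\]
so that $\Lambda_\emptyset=\{0\}$. Let $x\in D\cap C$. As compact open subsets $B$ of $C$ decrease to $\{x\}$, the vectors $1_B\eta$ converge to a nonzero multiple of the basis vector at $x$. Hence
\begin{equation}\label{eq:total}
\text{the vectors }r\eta,\ r\in1_C\cA,\text{ span a dense subspace of }\ell^2(D\cap C).
\end{equation}
In particular, $\Lambda_C$ is a latent group when $C\ne\emptyset$.

If $C$ and $C'$ are disjoint, then $1_{C\cup C'}\cA=1_C\cA+1_{C'}\cA$, and $\Lambda_C$ is orthogonal to $\Lambda_{C'}$. This proves (a). For $g\in\Gamma$, the orthogonal operator $O_gv=v\circ g^{-1}$ satisfies $O_g1_C\cA=1_{gC}\cA$, so it maps $\Lambda_C$ onto $\Lambda_{gC}$. By the choice of $\Gamma$, this proves the ``if'' part of (b).

\paragraph{Their orthogonal summands.} Suppose that $\Lambda_C=\Lambda'+\Lambda''$ for two mutually orthogonal subgroups. We show that $\Lambda'=\Lambda_B$ for a compact open set $B\subset C$.

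Let $P$ be the orthogonal projection of $\ell^2(D)$ onto the closed span of $\Lambda'$. Then $P=P1_C$ and $P\Lambda_C=\Lambda'\subset\Lambda_C$. For each $r\in1_C\cA$, choose $\alpha_r,\beta_r,\gamma_r,\delta_r\in1_C\cA$ with
\[
Pr\xi=\alpha_r\xi+\beta_r\eta,\qquad Pr\eta=\gamma_r\xi+\delta_r\eta .
\]
For $q,r\in1_C\cA$, the identity $\ip{q\xi}{Pr\eta}=\ip{Pq\xi}{r\eta}$ reads
\[
\ip\xi{q^*\gamma_r\xi}+\ip\xi{(q^*\delta_r-\alpha_q^*r)\eta}-\ip\eta{\beta_q^*r\eta}=0 .
\]
We apply \eqref{eq:generic} twice. With $q=\gamma_r$ it gives $\gamma_r^*\gamma_r=0$, so $\gamma_r=0$. With $q=1_C$ it gives $\delta_r=\alpha^*r$, where $\alpha=\alpha_{1_C}$. Thus $Pr\eta=\alpha^*r\eta$ for all $r\in1_C\cA$. By \eqref{eq:total},
\[
P=P1_C=\alpha^*1_C\in\cA .
\]

So $P$ is an orthogonal projection with integer entries. The identity $P_{xx}=\sum_{x'}P_{xx'}^2$ then forces $P$ to be diagonal, with entries $0$ and $1$. Its diagonal entries equal its row sums, so they extend to a continuous function on $K$. Since $D$ is dense and $P=P1_C$, this function is the indicator of a compact open set $B\subset C$. Therefore $\Lambda'=1_B\Lambda_C=\Lambda_B$.

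Conversely, every such $\Lambda_B$ is an orthogonal summand of $\Lambda_C$, with complement $\Lambda_{C\setminus B}$. By \eqref{eq:total} and the density of $D$, we have $\Lambda_B\subset\Lambda_{B'}$ if and only if $B\subset B'$. So the orthogonal summands of $\Lambda_C$, ordered by inclusion, form a copy of the Boolean algebra of clopen subsets of $C$. A bijective embedding $\Lambda_C\to\Lambda_{C'}$ induces an isomorphism of these Boolean algebras. By Stone duality, $C$ and $C'$ are homeomorphic. This completes the proof of (b). \qed

\end{document}
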